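\documentclass{amsart}

\usepackage{amssymb,amsthm,enumitem}
\usepackage[round,comma]{natbib}

\newcommand{\model}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SBIC}{\mathrm{sBIC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[The minimax error of information criteria]{The minimax error of
Bayesian information criteria for Binomial mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Schwarz's BIC and the singular BIC of Drton and Plummer approximate the
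log-marginal likelihood using only the maximized likelihoods of the candidate
models. We determine how accurate such a criterion can be uniformly in the
data-generating distribution, for mixtures of $i\ge2$ Binomial distributions
with at least $2i-1$ trials and true success probabilities bounded away from
zero and one. The penalty may be any function of the sample size $n$ and of the
log-likelihood ratios, recorded to a fixed precision. Under a uniform prior,
the minimax error is, to first order, $\frac16\log n$ for $i=2$ and
$\frac18(i-\frac1{i-1})\log n$ for $i\ge3$. An explicit criterion attains this
error, and both BIC and the singular BIC exceed it by a factor greater than
four. We also find the minimax constant for symmetric Dirichlet priors with
parameter at least one. Finally, for $i\ge3$, every rule that chooses among
$1,\dots,i$ components from the likelihood ratios of these models selects, with
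worst-case probability at least $1/2-o(1)$, a model whose posterior probability
tends to zero.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Much of the appeal of information criteria lies in how little they ask of the
user. Each candidate model is fitted, and the maxima of the likelihood
functions are converted into scores. For regular models, the Bayesian
information criterion (BIC) of \cite{Schwarz} recovers the log-marginal
likelihood in this way, up to a bounded error. For singular models such as
mixtures, the correct penalty involves a learning coefficient that depends on
the unknown data-generating distribution \citep{Watanabe}. The singular BIC
($\SBIC$) of \cite{DP} overcomes this difficulty by letting the penalty of a
model depend on the maximized likelihoods of its submodels. Their Theorem~4.2
shows that, with exact learning coefficients, the error is again $O_p(1)$ at
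every fixed generic distribution.

In their conclusion, Drton and Plummer point out that this guarantee is
pointwise, and they put $\SBIC$ forward as a way of imitating a uniform
expansion of the marginal likelihood. We ask how far this idea can be taken.
Could a better way of combining the same likelihoods have uniformly bounded
error? The following example shows the obstacle.

\begin{example}
\label{ex:intro}
Consider mixtures of two Binomial distributions with $k\ge3$ trials, under a
uniform prior. Let $\ell_j$ be the maximized log-likelihood with $j$
components, and let $L_2$ be the marginal likelihood of the two-component
model. First, draw $n$ observations from a mixture with equal weights whose
success probabilities lie symmetrically around $1/2$ at a distance of order
$n^{-1/6}$. Then
\[
\log L_2=\ell_2-\tfrac56\log n+o_p(\log n).
\]
Next, fix one success probability at $1/2$ and the other at a different value
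in $(0,1)$, and give the latter a weight of order $n^{-1/3}$. Now
\[
\log L_2=\ell_2-\tfrac76\log n+o_p(\log n).
\]
In both cases $\ell_2-\ell_1$ is of order $n^{1/3}$. If the constants in the
two constructions are suitably randomized, then this statistic, recorded to any
fixed number of decimals, has asymptotically the same distribution in the two
cases. A penalty computed from it thus misses by about $\frac16\log n$ or more
in one of them. Both BIC and $\SBIC$ subtract $\frac32\log n$. These claims
follow from the proofs in Sections~\ref{sec:upper}--\ref{sec:choice}.
\end{example}

In this paper, we solve the resulting minimax problem for Binomial mixtures,
which are treated in Section~6.1 of \cite{DP}. We allow any number $i\ge2$ of
components, with $k\ge2i-1$ trials and true success probabilities bounded away
from zero and one. The weights have a symmetric Dirichlet prior with parameter
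$\phi\ge1$. Among all penalties computed from log-likelihood ratios recorded to
a fixed precision, the smallest worst-case error is $(\kappa_i+o(1))\log n$,
where
\begin{equation}
\label{eq:kappa}
\kappa_i=\frac{\phi\,i}{8}-\frac18\min\Big\{\frac1{i-1},\
\frac{\phi\,i}{2i-1}\Big\}.
\end{equation}
For the uniform prior, $\kappa_2=1/6$, $\kappa_3=5/16$ and $\kappa_4=11/24$.
Hence the unavoidable error is of the same order as the BIC penalty itself, in
both $n$ and $i$. For $i\ge3$, the missing information can also decide which
model the posterior concentrates on.

We are not aware of an earlier lower bound of this type. The closest work on
distributions near a singularity is that of \cite{WA}, who study the Bayes
generalization error of layered models at Kullback--Leibler distance of order
$1/n$ from the singularities. Marginal likelihoods of overfitted mixtures are
analyzed at fixed distributions by \cite{CR} and \cite{RM}. Later work on
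$\SBIC$ has proposed variants \citep{LS} and treated further models
\citep{DMW,Suzuki}. Known minimax results for mixtures concern other targets,
namely, the mixing measure \citep{HK,WY}, the number of components \citep{GN}
and the density after consistent selection \citep{NN}. We borrow from this
literature the use of Hankel determinants \citep{Lindsay}, of Gauss quadrature
\citep{WY} and of tightly clustered components as difficult cases \citep{HK}.

Section~\ref{sec:background} gives the setup and reviews facts about moments.
The minimax theorem is stated in Section~\ref{sec:upper}, where we prove the
upper bound. The lower bound is proved in Section~\ref{sec:lower}.
Section~\ref{sec:choice} treats $\SBIC$, Bayesian model choice, and a repulsive
prior under which the obstacle disappears. We discuss limitations in
Section~\ref{sec:conclusion}.

\section{Background}
\label{sec:background}

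\subsection{Setup and assumptions}

Fix integers $i\ge2$ and $k\ge2i-1$, and real numbers $\phi\ge1$ and
$\tau\in(0,1/2)$. We write success probabilities as $1/2+x$ with
$x\in I=[-1/2,1/2]$. Let $\G_j$ be the set of probability measures
$F=\sum_{s=1}^j\alpha_s\delta_{x_s}$ on $I$ with at most $j$ atoms. The model
$\model_j$ comprises the Binomial mixtures
\[
\pi_F=\int\mathcal B(k,\tfrac12+x)\,dF(x),\qquad F\in\G_j.
\]
Its prior $\Pi_j$ has a density for $(\alpha,x)$ that is bounded above and
below by positive multiples of $\prod_s\alpha_s^{\phi-1}$. The uniform prior
has $\phi=1$. We observe an i.i.d.\ sample $\mathbf Y_n$ of size $n$ from
$\pi_G$, where $G$ belongs to
\[
\T=\{G\in\G_i: G([-\tau,\tau])=1\}.
\]
Let $\ell(F)$ be the log-likelihood, and define
\[
\ell_j=\max_{F\in\G_j}\ell(F),\qquad
L_j=\int e^{\ell(F)}\,d\Pi_j(F),\qquad D_j=|\ell_i-\ell_j|.
\]

\begin{definition}
\label{def:ic}
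Fix a precision $\eta>0$, and let $\bar D_j=\eta\lfloor D_j/\eta\rfloor$. An
\emph{information criterion} for $\model_i$ is a sequence of statistics
\[
\mathrm{IC}_n=\ell_i-\mathrm{pen}_n(\bar D_1,\bar D_2,\dots),
\]
where the functions $\mathrm{pen}_n$ are arbitrary. It \emph{uses only
submodels} if its penalty depends only on $\bar D_1,\dots,\bar D_{i-1}$. For
any sequence of statistics $S_n$, the \emph{worst-case error}
$\mathrm{err}(S)$ is the infimum of all $c\ge0$ such that
\[
\sup_{G\in\T}\PP_G\big(|S_n-\log L_i|>c\log n\big)\longrightarrow0.
\]
\end{definition}

We round because the data are discrete, so that the digits of an exact
likelihood ratio could encode the whole sample. The precision $\eta$ may be as
small as desired. Rounding changes a penalty by $O(1)$ if it is Lipschitz in
the $D_j$, uniformly in $n$, so our results also cover all such penalties.

Throughout, $\eps=n^{-1/2}$ and $n$ is large. Constants $c,C>0$, and those
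implied by $\lesssim$ and $\asymp$, depend only on the quantities fixed above.
Terms $o(1)$ are uniform in $G$.

\subsection{Moments and orthogonal polynomials}

Let $F$ be a measure on $I$ of mass at most one. Write $m_l(F)=\int x^l\,dF$
and $m(F)=(m_1,\dots,m_k)$, and let $|\cdot|$ be the Euclidean norm. Define
\[
h_j(F)=\min\Big\{\int P^2\,dF: P\text{ monic of degree }j\Big\},\qquad
H_b(F)=\det(m_{s+t})_{0\le s,t<b}.
\]
For $F=\sum_{s=1}^b\alpha_s\delta_{x_s}$, we call $Q(x)=\prod_s(x-x_s)$ the
\emph{node polynomial}, and we put $\Delta(x)=\prod_{s<t}|x_s-x_t|\le1$. We
use the following classical facts; see \cite{Szego} and \cite{Lindsay}.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The minimum $h_j(F)$ is attained by a polynomial with all roots
in $I$. If $h_j(F)>0$, this is the monic orthogonal polynomial. Moreover,
$H_b=h_0\cdots h_{b-1}$, and for discrete $F$ Heine's formula gives
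\[
H_b(F)=\sum_{|S|=b}\Delta(x_S)^2\prod_{s\in S}\alpha_s.
\]
\item\label{F2} If $(m_{s+t})_{0\le s,t<b}$ is positive definite, then for each
real $m_{2b-1}$ exactly one measure on $\R$ with $b$ atoms has the moments
$m_0,\dots,m_{2b-1}$. It depends smoothly on them, and its atoms interlace the
roots of the orthogonal polynomial of degree $b-1$. Two members of $\G_b$ with
the same first $2b-1$ moments are equal.
\item\label{F3} A probability measure $F$ has a Gauss rule $F^{(b)}\in\G_b$.
It has the same first $2b-1$ moments as $F$ and is supported in the convex hull
of the support of $F$. Its node polynomial attains $h_b(F)$. If $F\in\G_b$,
then $F^{(b)}=F$.
\item\label{F4} For measures with $b$ atoms and a fixed total mass, the map
from $(\alpha_2,\dots,\alpha_b,x)$ to $(m_1,\dots,m_{2b-1})$ has the confluent
Vandermonde determinant $\pm\Delta^4\prod_s\alpha_s$ as its Jacobian.
\end{enumerate}

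By \ref{F1}, $h_{j+1}\le h_j$. For probability measures, we have
\begin{equation}
\label{eq:lip}
|h_j(F)-h_j(F')|\lesssim|m(F)-m(F')|\quad(j<i),\qquad
|m(F)-m(F^{(b)})|\lesssim h_b(F).
\end{equation}
The first bound holds because the polynomials in \ref{F1} have bounded
coefficients and $2j\le k$. The second follows on dividing $x^l$ by the square
of the node polynomial of $F^{(b)}$. Expansion in monic orthogonal polynomials
further shows that
\begin{equation}
\label{eq:eig}
\int f^2\,dF\gtrsim h_{b-1}(F)\,|f|^2\qquad\text{if }\deg f<b,
\end{equation}
where $|f|$ is the norm of the coefficient vector. Finally, by \ref{F2} and
\ref{F4}, the density of $(m_1,\dots,m_{2b-1})$ under $\Pi_b$ is of order
\begin{equation}
\label{eq:density}
\Delta^{-4}\prod_s\alpha_s^{\phi-2}\;=\;H_b^{\phi-2}\Delta^{-2\phi}
\;=\;H_b^{-2}\prod_s\alpha_s^{\phi}.
\end{equation}
The middle expression explains our results. As we show next, likelihood ratios
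reveal the size of $H_b$. They will turn out not to determine the size of
$\Delta$.

\subsection{The likelihood function}

The Bernstein polynomials form a basis, so $m(F)\mapsto\pi_F$ extends to an
affine bijection from $\R^k$ onto the vectors in $\R^{k+1}$ that sum to one.
Let $\hat y\in\R^k$ correspond to the empirical distribution, and let
$K(y,y')$ be the Kullback--Leibler divergence in these coordinates. Then
\[
\ell(F)=\ell_*-nK(\hat y,m(F)),
\]
where $\ell_*$ is the maximum in the saturated model. Pinsker's inequality
gives $K(y,y')\gtrsim|y-y'|^2$. Near the moment vectors of probability measures
on $[-\tau,\tau]$, all cell probabilities are bounded below. There $K$ is
smooth, $K\lesssim|y-y'|^2$ and $|\nabla K|\lesssim|y-y'|$.

Put $r=\eps(\log n)^{2/3}$, and let $E$ be the event that
$|\hat y-m(G)|\le\eps\log\log n$. By Chebyshev's inequality, $\PP_G(E)\to1$
uniformly on $\T$.

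\begin{lemma}
\label{lem:lik}
On $E$, the following hold for probability measures $F,F'$ on $I$.
\begin{enumerate}[label=(\alph*)]
\item We have $\ell_*-\ell(G)\lesssim(\log\log n)^2$. If $|m(F)-m(G)|>r$, then
$\ell(F)\le\ell_i-c(\log n)^{4/3}$.
\item If $|m(F)-m(G)|\le r$ and $|m(F')-m(F)|\lesssim\eps$, then
$|\ell(F')-\ell(F)|\lesssim(\log n)^{2/3}$.
\item If $|m(F)-m(G)|\le r$ and $1\le j<i$, then
$h_j(F)+\eps=n^{o(1)}\eps\,(1+D_j)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the bounds on $K$ and $\nabla K$. By
\eqref{eq:lip}, the distance from $m(G)$ to $m(\G_j)$ is of order $h_j(G)$.
This order is attained by $G^{(j)}$, which is supported in $[-\tau,\tau]$.
Hence, if $|\hat y-m(G)|\le R\eps$ with $1\le R\le\log\log n$, then
\begin{equation}
\label{eq:Dh}
c\,h_j(G)/\eps-CR\le D_j^{1/2}\le C\,h_j(G)/\eps+CR.
\end{equation}
Together with $|h_j(F)-h_j(G)|\lesssim r$, this gives (c).
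\end{proof}

Write $V_a(F,\rho)=\Pi_a\{F':|m(F')-m(F)|\le\rho\}$. On $E$, the lemma implies
that for $a\le i$ and $|m(F)-m(G)|\le r$,
\begin{equation}
\label{eq:LV}
n^{-o(1)}e^{\ell(F)}V_a(F,C\eps)\le L_a\le
e^{\ell_a}V_a(G,r)+e^{\ell_i-c(\log n)^{4/3}}.
\end{equation}

\section{A minimax information criterion}
\label{sec:upper}

\subsection{The criterion}

For $1\le b\le i$, define
\begin{equation}
\label{eq:A}
A_b=\ell_b-\frac{i+3b-2}{4}\log n
+\Big(1-\frac\phi2\Big)\sum_{j=1}^{b-1}\log\frac{n}{1+D_j},
\qquad A=\max_{b\le i}A_b.
\end{equation}
The number $(i+3b-2)/4$ is the bound on the learning coefficient that \cite{DP}
obtain from \cite{RM}. The sum corrects for components that are only weakly
supported by the data. Since $\ell_b=\ell_i-D_b$, the difference $A-\ell_i$ is
a Lipschitz function of $D_1,\dots,D_{i-1}$. We let $\mathrm{IC}^*_n$ be
$A+\kappa_i\log n$, evaluated at the rounded ratios.

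\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:background}, the minimum of
$\mathrm{err}(\mathrm{IC})$ over all information criteria is the constant
$\kappa_i$ from \eqref{eq:kappa}, and it is attained by $\mathrm{IC}^*$. More
precisely:
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one uniformly on $\T$,
\[
A-o(\log n)\le\log L_i\le A+2\kappa_i\log n+o(\log n).
\]
\item There is a constant $p>0$ such that, for every information criterion and
every $c<\kappa_i$,
\[
\liminf_{n\to\infty}\,\sup_{G\in\T}
\PP_G\big(|\mathrm{IC}_n-\log L_i|>c\log n\big)\ge p.
\]
For criteria that use only submodels, one may take $p=1/2$.
\end{enumerate}
\end{theorem}

Part (i) rests on two bounds for the prior mass of a ball in moment space. Both
must hold however small the weights and the gaps between atoms may be. They are
given in Propositions~\ref{prop:low} and~\ref{prop:up}.

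\subsection{Prior mass}

\begin{proposition}
\label{prop:low}
Let $b\le a\le i$ and $F\in\G_b$. If $b<a$, suppose that $F$ has an atom $z$ of
weight at least $1/b$ with $|z|\le\tau/2+1/4$. Then
\[
V_a(F,C\eps)\gtrsim\eps^{2b-1+(a-b)/2}
\prod_{j=1}^{b-1}\big(h_j(F)+\eps\big)^{\phi-2}.
\]
\end{proposition}

\begin{proof}
First let $a=b$. Let $\nu$ range over the probability measures on $I$ whose
density is a polynomial of degree at most $2b-1$ with values at least $1/2$.
Their first $2b-1$ moments cover a fixed ball. The corresponding moments of
$F_\nu=(1-\eps)F+\eps\nu$ thus cover a ball of radius $c\eps$. By \ref{F1},
$h_j(F_\nu)\asymp h_j(F)+\eps$ for $j\le b$. Since $h_b(F)=0$, it follows from
\eqref{eq:lip} that $|m(F_\nu^{(b)})-m(F)|\lesssim\eps$. The Gauss rule
$F_\nu^{(b)}$ has the same $H_b$ as $F_\nu$, and \eqref{eq:density} is at least
$H_b^{\phi-2}$. Integration over the ball gives the claim.

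Now let $a>b$. Give $a-b$ surplus components weights
$\alpha_s\in[1/(4i^2),1/(2i^2)]$ and locations with $|x_s-z|\le\eps^{1/2}$.
This has prior probability of order $\eps^{(a-b)/2}$. Their total weight $t$ is
at most half of the weight $w$ of $z$. Define $z'$ by
\[
(w-t)(z'-z)+\sum_{s>b}\alpha_s(x_s-z)=0,
\]
so that $|z'-z|\le\eps^{1/2}$. Replacing $w\delta_z$ in $F$ by
$(w-t)\delta_{z'}$ yields a measure $(1-t)F^\circ$ with $F^\circ\in\G_b$. By
Taylor expansion at $z$, the measure
$(1-t)F^\circ+\sum_{s>b}\alpha_s\delta_{x_s}$ has moments $m(F)+O(\eps)$.

The weights of $F$ and $F^\circ$ agree up to bounded factors. For a monic $P$
of degree less than $b$ with roots in $I$, we have
$P(z)^2+\eps\asymp P(z')^2+\eps$. Therefore,
$h_j(F^\circ)+\eps\asymp h_j(F)+\eps$. Given the surplus components, the other
locations and their normalized weights have a density comparable to that of
$\Pi_b$. We conclude by applying the first part to $F^\circ$.
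\end{proof}

\begin{proposition}
\label{prop:up}
Let $B\subseteq\G_i$ be a measurable set whose moment vectors lie in a ball of
radius $\rho$. Then $\Pi_i(B)\lesssim\rho$. If, in addition, $2\le b\le i$ and
all $F\in B$ satisfy $H_b(F)\asymp H$ and $h_{b-1}(F)\asymp h$ for some
$H,h>0$, then
\[
\Pi_i(B)\lesssim\rho^{2b-2}\,H^{\phi-2}\,h^{-\phi b/2}
\min\big\{\rho,\ h^{1+1/(2b-2)}\big\}.
\]
\end{proposition}

\begin{proof}
The prior density is bounded. Given all other parameters, the constraint on
$m_1$ confines the heaviest atom to an interval of length $2i\rho$. This proves
the first claim.

For the second claim, choose a set $S$ that gives the largest term in Heine's
formula for $H_b(F)$, and let $F_S=\sum_{s\in S}\alpha_s\delta_{x_s}$. Then
$H_b(F_S)\asymp H_b(F)$. Since $h_j(F_S)\le h_j(F)$ for each factor of these
determinants, we obtain
\begin{equation}
\label{eq:S}
h_j(F_S)\asymp h_j(F),\qquad j<b.
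\end{equation}
There are finitely many sets $S$. Fix one, and fix the weights and locations
outside $S$. Then $F_S$ has fixed mass, and its moments lie in a ball of radius
$\rho$. By \ref{F4} and the identity \eqref{eq:density}, the integral of the
prior density over the remaining parameters is at most a constant times
\begin{equation}
\label{eq:fiber}
H^{\phi-2}\int\Delta(x_S)^{-2\phi}\,dm_1\cdots dm_{2b-1}.
\end{equation}
Here, the integral is over the moments of the admissible measures $F_S$.

The first $2b-2$ variables contribute a factor $O(\rho^{2b-2})$. Fix them, and
let $t=m_{2b-1}$ vary. Then $h_{b-1}(F_S)$ is fixed, and by \eqref{eq:S} we may
take it to be $h$. Let $x_1(t)<\dots<x_b(t)$ be the atoms from \ref{F2}, with
weights $\alpha_s$ and node polynomial $Q$. Put
\[
\beta_s=\frac{h}{\alpha_sQ'(x_s)^2},\qquad
\omega=\prod_{s=1}^b(\alpha_s\beta_s)^{1/2}.
\]
Heine's formula for $1/h=H_{b-1}/H_b$ says that $\sum_s\beta_s=1$. Hence
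$\omega\le1$. From $\Delta^2=\prod_s|Q'(x_s)|$ and $\phi\ge1$, we get
\[
\Delta^{-2\phi}=h^{-\phi b/2}\omega^\phi\le h^{-\phi b/2}\omega.
\]
As $t$ ranges over a set of length at most $2\rho$, it remains to show that
\begin{equation}
\label{eq:omega}
\int_\R\omega\,dt\lesssim h\,g_0,\qquad g_0=h^{1/(2b-2)}.
\end{equation}

The polynomial $Q(x)^2/(x-x_s)$ is monic of degree $2b-1$. Hold it fixed and
differentiate its integral with respect to $t$. This gives
$1=\alpha_sQ'(x_s)^2\,dx_s/dt$, that is, $dx_s/dt=\beta_s/h>0$. Between $x_s$
and $x_{s+1}$ lies a root of the orthogonal polynomial of degree $b-1$, which
does not depend on $t$. When $x_{s+1}-x_s\le g$, both atoms are within $g$ of
this root. It follows that
\begin{equation}
\label{eq:gap}
\int_{\{x_{s+1}-x_s\le g\}}(\beta_s+\beta_{s+1})\,dt\le2gh.
\end{equation}
Now suppose that the smallest gap is $x_{s+1}-x_s=g$. Every factor of $\omega$
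then satisfies
$(\alpha_l\beta_l)^{1/2}=h^{1/2}/|Q'(x_l)|\le\min\{1,(g_0/g)^{b-1}\}$, and so
\[
\omega\le(\beta_s+\beta_{s+1})\min\{1,(g_0/g)^2\}.
\]
Indeed, for $b\ge3$ we bound the factors with $l=s,s+1$ jointly by
$\beta_s+\beta_{s+1}$ and use one further factor. For $b=2$ we use both factors
and $\beta_1+\beta_2=1$. Split the integral in \eqref{eq:omega} according to
$s$, and according to whether $g\le g_0$ or $2^qg_0<g\le2^{q+1}g_0$ with
$q\ge0$. By \eqref{eq:gap}, it is at most $Chg_0(1+\sum_{q\ge0}2^{-q})$.
\end{proof}

\subsection{Bounds on the marginal likelihood}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We work on $E$ and put
\[
W_b=\eps^{2b-1}\prod_{j=1}^{b-1}\big[\eps(1+D_j)^{1/2}\big]^{\phi-2},
\qquad\text{so that}\qquad e^{A_b}=e^{\ell_b}W_b\,\eps^{(i-b)/2}.
\]
By \eqref{eq:Dh}, $D_j\lesssim n$, and thus $A_b=\ell_b+O(\log n)$.

For the lower bound, let $b$ attain the maximum in \eqref{eq:A}, and let $F$
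maximize the likelihood on $\G_b$. Since $A_b\ge A_i$, we have
$D_b=O(\log n)$. Lemma~\ref{lem:lik}(a) then gives $|m(F)-m(G)|\le r$. The
heaviest atom $z$ of $F$ satisfies $|z|\le\tau/2+1/4$ for all large $n$.
Otherwise, weak limits of $F$ and $G$ along a subsequence would be distinct
members of $\G_i$ with the same moments, contrary to \ref{F2}. Now
\eqref{eq:LV}, Proposition~\ref{prop:low} and Lemma~\ref{lem:lik}(c) yield
$L_i\ge n^{-o(1)}e^{A_b}$.

For the upper bound, Lemma~\ref{lem:lik}(a) allows us to restrict the integral
to $|m(F)-m(G)|\le r$. Partition this region into the sets $B_1,\dots,B_i$,
where $B_b$ is defined by $h_{b-1}(F)>\eps\ge h_b(F)$. On $B_b$, comparison
with the Gauss rule $F^{(b)}$ gives $\ell(F)\le\ell_b+o(\log n)$, by
\eqref{eq:lip} and Lemma~\ref{lem:lik}(b).

For $b\ge2$, split $B_b$ into $O((\log n)^2)$ pieces on which $H_b$ and
$h_{b-1}$ vary by at most a factor two. Proposition~\ref{prop:up} and
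Lemma~\ref{lem:lik}(c) show that
\[
\Pi_i(B_b)\le n^{o(1)}W_b\max_{\eps\le h\le1}
h^{-\phi b/2}\min\big\{1,\ h^{1+1/(2b-2)}/\eps\big\}.
\]
The logarithm of the maximized expression is piecewise linear in $\log h$. Its
maximum is at $h=\eps$ or at $h=\eps^{(2b-2)/(2b-1)}$. The two values of the
expression are
\[
\eps^{-\phi b/2+1/(2b-2)}\qquad\text{and}\qquad\eps^{-\phi b(b-1)/(2b-1)},
\]
and the larger one equals $n^{2\kappa_b}$. Thus
$\Pi_i(B_b)\le n^{2\kappa_b+o(1)}W_b$. With $\kappa_1=0$, this also holds for
$b=1$, by the first claim of Proposition~\ref{prop:up}. The contribution of
$B_b$ to $L_i$ is therefore at most $e^{A_b}n^{2\kappa_b+(i-b)/4+o(1)}$.
Finally, $\kappa_b-\phi b/8$ is nondecreasing in $b\ge1$ and $\phi\ge1$, so
$2\kappa_b+(i-b)/4\le2\kappa_i$.
\end{proof}

\section{The lower bound}
\label{sec:lower}

We use the method of two fuzzy hypotheses \citep[Section~2.7]{Tsybakov}. The
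hypotheses need not be hard to distinguish from the full sample. We only need
them to be indistinguishable from the likelihood ratios.

\subsection{Two families of mixtures}

Identify $y\in\R^k$ with the linear functional that maps $1$ to $0$ and $x^l$
to $y_l$. For a monic polynomial $P$ of degree $j\le i$, let $T(P)$ be the
space of those $y$ that annihilate all multiples of $P^2$ of degree at most
$k$. Each $w\in\R^{2j-1}$ has a unique extension $M_Pw\in T(P)$, obtained by
reducing monomials modulo $P^2$. The next lemma gives a scale on which
$m(\G_j)$ is close to a translate of such a space.

\begin{lemma}
\label{lem:flat}
Let $F_n\in\G_j$ have exactly $j$ atoms, all in $[-\tau,\tau]$, and suppose
that its node polynomial converges to $P$. Let $\rho_n=o(h_{j-1}(F_n))$. For
large $n$ and $|w|\le\rho_n$, there is a unique $F\in\G_j$ whose first $2j-1$
moments are those of $F_n$ plus $w$. Uniformly in $w$, the node polynomial of
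$F$ converges to $P$, and
\[
m(F)=m(F_n)+M_Pw+o(\rho_n).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:eig}, the $j\times j$ Hankel matrix of $F_n$ has smallest
eigenvalue at least $c\,h_{j-1}(F_n)$. Up to the constant, this remains true
after the perturbation by $w$. So \ref{F2} provides a unique measure $F$ on
$\R$. The coefficients of its node polynomial $Q$ solve the Hankel system
$\int x^sQ\,dF=0$, $s<j$. They thus change by
$O(\rho_n/h_{j-1}(F_n))=o(1)$. In particular, the atoms of $F$ lie in $I$. A
multiple of $Q^2$ vanishes to second order at these atoms, so the derivative of
$m(F)$ with respect to $w$ is $M_Q=M_P+o(1)$. Integrate along the segment from
$0$ to $w$.
\end{proof}

Let $\sigma=\sigma_n>0$ satisfy
\begin{equation}
\label{eq:sigma}
\sigma^{2i-1}\le\eps,\qquad\eps=o(\sigma^{2i-2}).
\end{equation}
For $v=(v_1,\dots,v_{i-1})$ with $v_j\asymp\sigma^{2j}$, we define two measures
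$G_v\in\T$. Each comes with approximations $F_j\in\G_j$ and polynomials $P_j$
for $j\le i$, and with vectors $f_l\in\R^k$ for $l<i$.

\smallskip
\emph{Clustered mixtures.} Let $G_v$ be the spectral measure, at the first
coordinate vector, of the symmetric tridiagonal $i\times i$ matrix with zero
diagonal and off-diagonal entries $(v_j/v_{j-1})^{1/2}$, where $v_0=1$. Its
atoms are $O(\sigma)$, and the three-term recurrence gives $h_j(G_v)=v_j$. Let
$F_j=G_v^{(j)}$, let $P_j(x)=x^j$, and let $f_l$ be the $2l$-th unit vector.

\smallskip
\emph{Separated mixtures.} Fix distinct points $z_0=0,z_1,\dots,z_{i-1}$ in
$[-\tau,\tau]$. Let
\[
F_j=\delta_0+\sum_{l=1}^{j-1}v_l(\delta_{z_l}-\delta_0),\qquad G_v=F_i,\qquad
P_j(x)=\prod_{l=0}^{j-1}(x-z_l),\qquad f_l=m(\delta_{z_l}).
\]

In both families, $F_i=G_v$ and $m(G_v)\to0$. Moreover, the following
properties hold uniformly in $v$.
\begin{enumerate}[label=(P\arabic*)]
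\item\label{P1} For $j\le i$, the node polynomial of $F_j$ converges to $P_j$,
and $h_l(F_j)\asymp\sigma^{2l}$ for $l<j$.
\item\label{P2} For $j<i$, we have $m(G_v)-m(F_j)=v_jf_j+o(\sigma^{2j})$ and
$\partial m(G_v)/\partial v_j=f_j+o(1)$.
\item\label{P3} For $j<i$, we have $f_j\notin T(P_j)$, while $f_l\in T(P_j)$
for $l<j$.
\end{enumerate}
For separated mixtures, \ref{P1} follows from Heine's formula and \ref{P2} is
immediate. Property \ref{P3} holds because $f_l$ is the functional
$q\mapsto q(z_l)-q(0)$. For clustered mixtures, the odd moments vanish, and
$m_{2s}$ is a homogeneous polynomial of degree $s$ in the ratios
$v_j/v_{j-1}$ with $j\le s$. For $s<i$ it equals $v_s$ plus a function of
$v_1,\dots,v_{s-1}$. This gives the derivatives in \ref{P2}. The entries of
$m(G_v)-m(F_j)$ are zero before position $2j$, equal to $v_j$ at that position,
and $O(\sigma^{2j+1})$ after it. Property \ref{P1} is clear, and \ref{P3} holds
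because $T(x^j)$ is spanned by the first $2j-1$ unit vectors.

\subsection{Distribution of the likelihood ratios}

Let $\langle\cdot,\cdot\rangle$ be the inner product on $\R^k$ given by one
half of the Fisher information at $y=0$, with norm $\|\cdot\|$. As
$y,y'\to0$, we have $K(y,y')=(1+o(1))\|y-y'\|^2$, and the derivative of $K$ in
$y$ is $2\langle y-y',\cdot\rangle+o(|y-y'|)$. In either family, let $e_j\ne0$
be the component of $f_j$ orthogonal to $T(P_j)$. Draw $v$ uniformly from the
box
\[
\mathcal V=\big\{v:\ \sigma^{2j}\le\|e_j\|\,v_j\le\tfrac65\sigma^{2j}
\text{ for }1\le j<i\big\},
\]
and then draw the sample from $\pi_{G_v}$. We denote the joint law by $\PP^+$
for clustered mixtures and by $\PP^-$ for separated mixtures.

\begin{proposition}
\label{prop:same}
Assume \eqref{eq:sigma}. Let $U$ be uniform on
$\mathcal U=\prod_{j=1}^{i-1}[\sigma^{2j},\frac65\sigma^{2j}]$, and let $\mu_n$
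be the law of $(\eta\lfloor nU_j^2/\eta\rfloor)_{j<i}$. Under both $\PP^+$ and
$\PP^-$, the law of $\bar D=(\bar D_1,\dots,\bar D_{i-1})$ is within $o(1)$ of
$\mu_n$ in total variation. Moreover, there is a constant $p_0>0$ such that,
uniformly over sets $B$,
\[
\PP^\pm\big(\bar D\in B\text{ and }\bar D_j=0\text{ for all }j\ge i\big)
\ge p_0\,\mu_n(B)-o(1).
\]
\end{proposition}

\begin{proof}
Put $K_j(y)=\min_{F\in\G_j}K(y,m(F))$, so that $D_j=nK_j(\hat y)-nK_i(\hat y)$
for $j<i$. The argument is the same for the two families.

\emph{Step 1: Gaussian noise.} The vector $\hat y$ lies on a lattice whose
cells have diameter $O(1/n)$. Let $\tilde y$ be $\hat y$ plus an independent
vector that is uniform on a cell centered at the origin. On a small ball
$|y|\le\rho$, the minimizers in $K_j(y)$ have $|m(F)|\lesssim\rho$, because
$\delta_0\in\G_j$. So $K_j$ has Lipschitz constant $O(\rho)$ there, and
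$nK_j(\tilde y)-nK_j(\hat y)=o_p(1)$.

The cell probabilities converge to those of $\mathcal B(k,1/2)$, uniformly in
$v$. By the local limit theorem for the multinomial distribution and
Scheff\'e's lemma, $(\tilde y-m(G_v))/\eps$ converges in total variation to a
fixed nondegenerate normal law, again uniformly in $v$. We may thus assume
that, with probability tending to one,
\[
\tilde y=m(G_v)+\eps Z,
\]
where $Z$ has this normal law and is independent of $v$. In Steps 2 and 3, we
fix $Z$ and write $y_v=m(G_v)+\eps Z$. All estimates are uniform for $Z$ in a
bounded set.

\emph{Step 2: Projections.} Let $j<i$, and let $\hat F$ be any minimizer in
$K_j(y_v)$. By \ref{P2} and \eqref{eq:sigma},
$y_v-m(F_j)=v_jf_j+o(\sigma^{2j})$. Comparing $\hat F$ with $F_j$ and using
Pinsker's inequality, we find $|m(\hat F)-m(F_j)|\lesssim\sigma^{2j}$. By
\ref{P1}, Lemma~\ref{lem:flat} applies with $\rho_n=C\sigma^{2j}$. On this
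scale, the minimization therefore converges to orthogonal projection onto
$m(F_j)+T(P_j)$. Pythagoras' theorem gives
\begin{equation}
\label{eq:res}
y_v-m(\hat F)=v_je_j+o(\sigma^{2j}).
\end{equation}
The same argument with $j=i$ and $\rho_n=C\eps$ shows that
\begin{equation}
\label{eq:sat}
nK_i(y_v)=s(Z)+o(1),\qquad s(Z)=\min_{y\in T(P_i)}\|Z-y\|^2\le\|Z\|^2.
\end{equation}

\emph{Step 3: Change of variables.} Define $\Phi:\mathcal V\to\R^{i-1}$ by
$\Phi_j(v)=K_j(y_v)^{1/2}$. By \eqref{eq:res},
\begin{equation}
\label{eq:Phi}
\Phi_j(v)=\|e_j\|\,v_j\,(1+o(1)).
\end{equation}
The map $\Phi$ is Lipschitz and hence differentiable almost everywhere. At a
point of differentiability, $K_j(y_v)$ has the same derivative as the smooth
function $K(y_v,m(\hat F))$ with $\hat F$ held fixed, because the latter
touches it from above. From \eqref{eq:res} and \ref{P2}, we obtain
\[
\frac{\partial\Phi_j}{\partial v_l}=J_{jl}+o(1),\qquad
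J_{jl}=\frac{\langle e_j,f_l\rangle}{\|e_j\|}.
\]
By \ref{P3}, the fixed matrix $J$ is triangular with diagonal entries
$\|e_j\|$. Since $\mathcal V$ is convex, $\Phi(v)-Jv$ has Lipschitz constant
$o(1)$, and so $\Phi$ is injective. On its range, the random vector $\Phi(v)$
consequently has density
\[
\frac{1+o(1)}{\operatorname{vol}(\mathcal V)\det J}
=\frac{1+o(1)}{\operatorname{vol}(\mathcal U)}.
\]
By \eqref{eq:Phi}, it lies in $\mathcal U$ with probability $1-o(1)$. Hence,
conditionally on $Z$, its law is within $o(1)$ of that of $U$ in total
variation.

\emph{Step 4: Rounding.} By Step 3 and \eqref{eq:sat}, there is a coupling in
which
\[
D_j=nU_j^2-s(Z)+o_p(1),\qquad j<i,
\]
with $U$ independent of $Z$. The variables $nU_j^2$ are independent. Each has a
density that is monotone on its support and bounded by
$C/(n\sigma^{4j})\to0$. Given $Z$, the shift by $s(Z)$ thus changes their joint
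law by $o(1)$ in total variation. The probability that $nU_j^2-s(Z)$ is within
$t$ of $\eta\mathbb Z$ is $O(t)+o(1)$, so the terms $o_p(1)$ affect the
rounding with probability $o(1)$. We conclude that the law of $(\bar D,Z)$ is
within $o(1)$ of the product of $\mu_n$ and the law of $Z$.

Finally, for $j\ge i$ we have $D_j\le\ell_*-\ell_i\le\|Z\|^2+o_p(1)$. The last
claim follows with $p_0=\PP(\|Z\|^2\le\eta/2)$.
\end{proof}

\subsection{Marginal likelihoods in the two families}

\begin{proposition}
\label{prop:differ}
Assume \eqref{eq:sigma}. On $E$, the clustered mixtures satisfy
\begin{equation}
\label{eq:plus}
L_i\ge n^{-o(1)}\,e^{\ell_i}\,\eps^{2i-2}\,\sigma^{\,i-(i-1)(2i-1)}.
\end{equation}
If also $\sigma^{2i-2}\ge\eps\log n$, then on $E$ the separated mixtures
satisfy
\begin{equation}
\label{eq:minus}
L_i\le n^{o(1)}\,e^{\ell_i}\,\eps^{2i-1}\,\sigma^{(\phi-2)i(i-1)}.
\end{equation}
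\end{proposition}

\begin{proof}
Divide the atoms of a clustered mixture by $\sigma$. The off-diagonal entries
of its tridiagonal matrix then lie in a compact subset of $(0,\infty)$. So the
rescaled atoms are bounded, and their gaps and weights are bounded below. By
\ref{F4}, the map to the first $2i-1$ moments is a diffeomorphism on a
neighborhood of fixed size, with Jacobian of order one.

Perturb the $l$-th rescaled moment by at most $c\eps\sigma^{-l}$ for
$l\le2i-2$, and by at most $c$ for $l=2i-1$. The corresponding parameters have
volume of order $\eps^{2i-2}\sigma^{-(i-1)(2i-1)}$. Undoing the scaling
multiplies this volume by $\sigma^i$. The resulting measures have moments
$m(G_v)+O(\eps)$, because all moments of order at least $2i-1$ are
$O(\sigma^{2i-1})=O(\eps)$. The prior density is bounded below at these
measures. Now \eqref{eq:plus} follows from \eqref{eq:LV} with $F=G_v$ and
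Lemma~\ref{lem:lik}(a).

For separated mixtures, the additional assumption gives $r=o(\sigma^{2i-2})$.
Let $F\in\G_i$ with $|m(F)-m(G_v)|\le r$. By Lemma~\ref{lem:flat}, the atoms of
$F$ converge to $z_0,\dots,z_{i-1}$, so $\Delta\asymp1$. By \eqref{eq:lip} and
\ref{P1}, $H_i(F)\asymp\sigma^{i(i-1)}$. Thus \eqref{eq:density} gives
$V_i(G_v,r)\lesssim r^{2i-1}\sigma^{(\phi-2)i(i-1)}$, and we apply
\eqref{eq:LV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Up to a factor $n^{o(1)}$, the ratio of the bounds for $L_ie^{-\ell_i}$ in
\eqref{eq:plus} and \eqref{eq:minus} is
$\eps^{-1}\sigma^{2i-1-\phi i(i-1)}$. The choices $\sigma^{2i-2}=\eps\log n$
and $\sigma^{2i-1}=\eps$ both meet the assumptions of
Proposition~\ref{prop:differ}. They give the ratios
\[
\eps^{-\phi i/2+1/(2i-2)+o(1)}\qquad\text{and}\qquad\eps^{-\phi i(i-1)/(2i-1)}.
\]
Take the choice with the larger ratio, which is $n^{2\kappa_i+o(1)}$.

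Put $a_n=\log(\eps^{2i-1}\sigma^{(\phi-2)i(i-1)})$, and let $N$ be the event
that $\mathrm{IC}_n-\ell_i>a_n+\kappa_i\log n$. Under $\PP^-$, the error of the
criterion is at least $(\kappa_i-o(1))\log n$ on $E\cap N$. Under $\PP^+$, the
same is true on $E\setminus N$. The event $N$ is determined by the rounded
ratios, so Proposition~\ref{prop:same} gives
\[
\PP^-(N)+\PP^+(N^c)\ge p_0-o(1).
\]
If the criterion uses only submodels, then $p_0$ can be replaced by one. Both
laws $\PP^\pm$ are averages of laws $\PP_G$ with $G\in\T$. The claim follows
with $p=p_0/2$ and $p=1/2$, respectively.
\end{proof}

\section{Consequences for model choice}
\label{sec:choice}

\subsection{Worst-case error of BIC and $\SBIC$}

The singular BIC is $\log L'_i$, where the positive numbers $L'_a$ solve
\[
L'_a\sum_{j\le a}L'_j=\sum_{j\le a}L'_{aj}L'_j,\qquad
L'_{aj}=e^{\ell_a}n^{-\lambda_{aj}}(\log n)^{m_{aj}-1};
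\]
see Definition~3.1 in \cite{DP}. The constants $\lambda_{aj}$ and $m_{aj}$ are
learning coefficients and their multiplicities, or bounds on them. We only need
that $\lambda_{ii}=(2i-1)/2$ and $m_{ii}=1$, so that $\log L'_{ii}$ is
Schwarz's BIC.

\begin{corollary}
\label{cor:sbic}
Both $\mathrm{err}(\mathrm{BIC})$ and $\mathrm{err}(\SBIC)$ are at least
$i/2-1/(4i-4)$. For $\phi=1$, this exceeds $4\kappa_i$.
\end{corollary}

\begin{proof}
Take a clustered mixture with $\sigma^{2i-2}=\eps\log n$. On $E$, we have
$D_j\gtrsim(\log n)^2$ for all $j<i$, by \eqref{eq:Dh}. Each $L'_a$ is a
weighted average of the $L'_{aj}$, so $\log L'_a=\ell_a+O(\log n)$. In the
average defining $L'_i$, the terms with $j<i$ thus have weights smaller than
any power of $1/n$. Hence $\SBIC=\mathrm{BIC}+o(1)$. By \eqref{eq:plus},
\[
L_ie^{-\mathrm{BIC}}\ge n^{-o(1)}\eps^{-1}\sigma^{\,i-(i-1)(2i-1)}
=n^{i/2-1/(4i-4)-o(1)}.
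\]
For $\phi=1$, we have $4\kappa_2=2/3<3/4$, and $4\kappa_i=i/2-1/(2i-2)$ for
$i\ge3$.
\end{proof}

\subsection{Selecting the number of components}

An error in the marginal likelihood might be harmless if it never changed the
selected model. The next theorem shows that it does change it, even when the
posterior leaves no doubt.

\begin{theorem}
\label{thm:choice}
In the setting of Section~\ref{sec:background}, let $i\ge3$ and give
$\model_1,\dots,\model_i$ fixed positive prior probabilities. Let
$\hat\imath\in\{1,\dots,i\}$ be any function of $n$ and
$\bar D_1,\dots,\bar D_{i-1}$. There is a constant $c>0$, not depending on the
rule, such that
\[
\liminf_{n\to\infty}\,\sup_{G\in\T}
\PP_G\big(P(\model_{\hat\imath}\mid\mathbf Y_n)\le n^{-c}\big)\ge\frac12.
\]
\end{theorem}

\begin{proof}
Put $b=i-1$ and define $\sigma$ by $n\sigma^{4b}=\frac17\log n$. Then
\eqref{eq:sigma} holds, and $\sigma^{2b}\le r=o(\sigma^{2b-2})$. By
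Proposition~\ref{prop:same}, under both laws $\PP^\pm$ and with probability
tending to one,
\begin{equation}
\label{eq:Db}
\big(\tfrac17-o(1)\big)\log n\le D_b\le\big(\tfrac{36}{175}+o(1)\big)\log n,
\end{equation}
while $D_j$ exceeds a positive power of $n$ for $j<b$. We work on the
intersection of this event with $E$. Since $L_j\le e^{\ell_j}$ and
$L_i\ge e^{\ell_i}n^{-C}$, the models with $j<b$ have posterior probability
smaller than any power of $1/n$. By \eqref{eq:lip}, every $F$ with
$|m(F)-m(G_v)|\le r$ satisfies
\begin{equation}
\label{eq:Hb}
h_j(F)\asymp\sigma^{2j}\quad(j<b),\qquad H_b(F)\asymp H:=\sigma^{b(b-1)}.
\end{equation}

Consider first the clustered mixtures. The last expression in
\eqref{eq:density} gives $V_b(G_v,r)\lesssim r^{2b-1}H^{-2}$. Combining this
with \eqref{eq:LV} and \eqref{eq:plus}, we obtain
\[
L_i/L_b\ge n^{-o(1)}e^{D_b}\eps\sigma^{3-2i}
=e^{D_b}n^{-1/(4i-4)-o(1)}\ge n^{1/7-1/8-o(1)}.
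\]
So all models other than $\model_i$ have polynomially small posterior
probability.

Now consider the separated mixtures. By \eqref{eq:Db} and
Lemma~\ref{lem:lik}(a), a maximizer of the likelihood on $\G_b$ has moments
within $r$ of $m(G_v)$. Proposition~\ref{prop:low} with $a=b$, together with
\eqref{eq:LV} and \eqref{eq:Hb}, gives
\[
L_b\ge n^{-o(1)}e^{\ell_b}\eps^{2b-1}H^{\phi-2}.
\]
To bound $L_i$, let $F\in\G_i$ with $|m(F)-m(G_v)|\le r$. Then
$\int P_b^2\,dF\lesssim r$. Choose $S$ as in the proof of
Proposition~\ref{prop:up}, and let $Q$ be the node polynomial of $F_S$. By
\eqref{eq:eig}, \eqref{eq:S} and \eqref{eq:Hb},
\[
\sigma^{2b-2}|P_b-Q|^2\lesssim\int(P_b-Q)^2\,dF_S=\int P_b^2\,dF_S\lesssim r.
\]
Hence $Q\to P_b$ and $\Delta(x_S)\asymp1$. The quantity in \eqref{eq:fiber} is
therefore $O(r^{2b-1}H^{\phi-2})$. The one component $(\alpha,x)$ outside $S$
satisfies $\alpha P_b(x)^2\lesssim r$. Since $P_b$ has simple roots, the set of
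such pairs has area at most
\[
\int_I\min\{1,Cr/P_b(x)^2\}\,dx\lesssim r^{1/2}.
\]
Thus $V_i(G_v,r)\lesssim r^{2b-1/2}H^{\phi-2}$, and \eqref{eq:LV} yields
\[
L_i/L_b\le e^{D_b}n^{-1/4+o(1)}\le n^{36/175-1/4+o(1)}.
\]
As $36/175<1/4$, all models other than $\model_{i-1}$ have polynomially small
posterior probability.

By Proposition~\ref{prop:same},
$\PP^+(\hat\imath\ne i)+\PP^-(\hat\imath=i)\to1$, which completes the proof.
\end{proof}

\subsection{A repulsive prior}

The lower bound stems from the factor $\Delta^{-2\phi}$ in
\eqref{eq:density}, and a change of prior can cancel this factor. Priors that
keep components apart were proposed by \cite{Petralia} and \cite{FSR}. The
matching of exponents that we use is known from tridiagonal models for random
matrices \citep{DE}.

\begin{proposition}
\label{prop:repulsive}
Replace $\Pi_i$ by a prior whose density is of order
$\Delta(x)^{2\phi}\prod_s\alpha_s^{\phi-1}$. Then $\log L_i=A_i+O_p(1)$
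uniformly on $\T$, with $A_i$ as in \eqref{eq:A}.
\end{proposition}

\begin{proof}
The density of $(m_1,\dots,m_{2i-1})$ is now of order
$\prod_{j=1}^{i-1}h_j^{\phi-2}$. Put
\[
\Psi(\rho)=\rho^{2i-1}\prod_{j=1}^{i-1}\big(h_j(G)+\rho\big)^{\phi-2}.
\]
The first part of the proof of Proposition~\ref{prop:low} gives
$V_i(G,C\eps)\gtrsim\Psi(\eps)$.

Conversely, the moments up to order $2j-1$ determine the monic orthogonal
polynomial $P$ of degree $j$. Given these moments, $m_{2j}$ is a translate of
$h_j=\int P^2\,dF$. Given also $m_{2j}$, the moment $m_{2j+1}$ is a translate of
$\int xP^2\,dF$, which lies in an interval of length $h_j$. Moreover,
\[
\int_{h>0,\ |h-h_j(G)|\le C\rho}h^{\phi-2}\min\{2\rho,h\}\,dh
\lesssim\rho^2\big(h_j(G)+\rho\big)^{\phi-2}.
\]
Integrating out the moments in decreasing order, we find
$V_i(G,\rho)\lesssim\Psi(\rho)$ for all $\rho>0$.

Fix $R\ge1$, suppose that $|\hat y-m(G)|\le R\eps$, and allow constants to
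depend on $R$. We have $\Psi(t\eps)\le t^C\Psi(\eps)$ for $t\ge1$. Summing over
the shells $t-1\le|m(F)-m(G)|/\eps<t$, $t=1,2,\dots$, with the help of the
bounds on $K$, we get $L_i\asymp e^{\ell_i}\Psi(\eps)$. By \eqref{eq:Dh}, this
is of order $e^{A_i}$. The excluded event has probability $O(R^{-2})$,
uniformly in $G$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For Binomial mixtures with the Dirichlet priors considered here, the likelihood
ratios confine $\log L_i-\ell_i$ to an interval of length
$(2\kappa_i+o(1))\log n$, and no smaller constant is valid uniformly. The
bounded error that \cite{DP} establish at fixed distributions therefore cannot
be made uniform by changing the learning coefficients, the averaging scheme or
the range of numbers of components that are fitted.

\subsection*{\rm\em Pointwise and worst-case accuracy}

The criterion $\mathrm{IC}^*$ serves to show that the lower bound is sharp. It
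takes the midpoint of an interval, and we do not claim that it shares the
bounded pointwise error of $\SBIC$. We have not determined whether a single
criterion can have both properties.

\subsection*{\rm\em Information beyond maximized likelihoods}

Our lower bounds do not apply to methods that use the fitted parameters, or
that integrate over the parameter space as WBIC does \citep{WBIC}. The proofs
indicate what such methods need to capture, namely, the spacing of the
components. Proposition~\ref{prop:repulsive} offers the alternative of choosing
a prior for which this information is not needed.

\subsection*{\rm\em Other priors and other mixtures}

We assumed $\phi\ge1$, and the minimax constant for $\phi<1$ remains open. The
bounds on prior mass involve only moments of the mixing measure, so they may be
useful for other one-parameter families. Our treatment of the likelihood,
however, uses a finite-dimensional sufficient statistic, and we have not proved
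the corresponding results for Gaussian or Poisson mixtures.

\end{document}
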